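# A SHORT CONVERGENCE PROOF FOR THE FOURTH-ORDER CONTINUOUS LINEARIZATION METHOD, WITH A SIGN CORRECTED

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nedić, Jaćimović and Antipin stated a convergence theorem for a fourth-order continuous linearization method, applied to a solvable convex program in Euclidean space with Lipschitz gradients and a Slater point. One of their five inequalities on the parameters is printed with a wrong sign, and a planar example shows that the printed statement is false. We prove the corrected theorem, under weaker assumptions on the parameters, with one Lyapunov function. The same argument gives the printed statement whenever the limit of the coefficient of $u''$ is at most $0.98$.

**Keywords:** Linearization method, convex programming, Lyapunov function.

## 1. INTRODUCTION

We deal with the convex program

$$J(u)\to\inf,\qquad u\in U=\{z\in U_0:\ g_i(z)\le0,\ i=1,\dots,m\}.\tag{1}$$

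The set $U_0\subseteq\mathbf E^n$ is closed and convex, and the functions $J,g_i$ are convex and differentiable on $\mathbf E^n$. The problem is assumed to be solvable:

$$J_*=\inf_UJ>-\infty,\qquad U_*=\{u\in U:\ J(u)=J_*\}\ne\varnothing.\tag{2}$$

Continuous linearization methods of orders two, three and four were studied in [3], [4] and [1], respectively. The convergence proof in [1] derives a differential inequality and takes the resulting estimates of the trajectory from Nedić's paper [2] on the case $m=0$. These estimates involve a long quadratic expression containing derivatives of the coefficients up to order three. The multipliers of the projection subproblem are then bounded in order to identify the limit. We know of no other proof, and we know [2] and [3] only through [1]. Hai and Vuong [5] treat a related third-order equation, also by repeated integration by parts under sign conditions on derivatives of the coefficients.

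Our proof measures the distance to a solution from the shifted point $u+\beta_2u'+\beta_3u''+\beta_4u'''$. The velocity of this point is almost the residual of the method, so the coefficients are differentiated only once. The rest of the Lyapunov function is a quadratic form that never has to be computed. Neither the estimates of [2] nor the multipliers of the subproblem are needed.

The ingredients have precedents. Shifted distances are common for second-order dynamics, as in [6]. Building Lyapunov forms by integration by parts and spectral factorization is classical in control theory; see [7]. Our first step is a variant of an estimate in [1], and concluding from one cluster point also follows [1].

The theorem of [1] cannot be proved exactly as printed. Section 3 proves it with one sign corrected. Section 4 proves the printed version under a small restriction and shows that some restriction is necessary.

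## 2. THE METHOD

Put

$$U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\}.$$

This closed convex set contains $U$, because the $g_i$ are convex. The method of [1] is the equation

$$u+D=P_{U(u)}[u-\alpha(t)J'(u)],\qquad D=u'+\beta_2(t)u''+\beta_3(t)u'''+\beta_4(t)u^{iv},\tag{3}$$

for $t\ge0$, with arbitrary initial values of $u,u',u'',u'''$. Here $P$ denotes the metric projection. A trajectory is a $C^4$ solution on $[0,\infty)$. With $w=u+D$, equation (3) gives

$$w\in U(u),\qquad\langle D+\alpha J'(u),\,w-z\rangle\le0\quad(z\in U).\tag{4}$$

We assume the Slater condition: some $\bar u\in U_0$ satisfies $g_i(\bar u)<0$ for all $i$. By the Kuhn–Tucker theorem there are multipliers $\lambda_i^*\ge0$ with

$$J_*\le J(y)+\sum_{i=1}^m\lambda_i^*g_i(y)\qquad(y\in U_0).\tag{5}$$

## 3. THE CONDITIONS FOR CONVERGENCE

**Theorem 1.** *Suppose that*

1) *problem (1) satisfies (2) and the Slater condition, and $J',g_1',\dots,g_m'$ are Lipschitz on $\mathbf E^n$ with constant $L$;*

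2) *$\alpha$ is continuous with $0<\alpha_0\le\alpha(t)\le\alpha_1$, and $\beta_2,\beta_3,\beta_4$ are nonincreasing $C^1$ functions with positive limits $a,b,c$, respectively;*

3) *with $L_0=L(1+2\sum_i\lambda_i^*)$ and $q=1-\alpha_1L_0$,*

$$q>a,\qquad qa^2+c>2b,\qquad qb^2>2ac,\qquad ab>c.$$

*Then for every trajectory of (3) there is a point $u_\infty\in U_*$ such that*

$$\lim_{t\to\infty}\Big\{\|u(t)-u_\infty\|+\sum_{k=1}^4\|u^{(k)}(t)\|\Big\}=0,\tag{6}$$

$$\int_0^\infty\Big\{\sum_{k=1}^4\|u^{(k)}(t)\|^2+f(t)\|u(t)-u_\infty\|^2\Big\}dt<\infty\tag{7}$$

*for every integrable function $f\ge0$.*

For comparison, [1] assumes 1) and 2), and also that $\beta_i\in C^i$ and $(-1)^k\beta_i^{(k)}\ge0$ for $1\le k\le i$. In place of 3) it prints

$$q>a,\quad qa^2+c>2b,\quad qb^2+2ac>0,\quad a>\tfrac32b+bc,\quad ab>3c+ac^2.\tag{8}$$

The third inequality is an evident misprint for $qb^2-2ac>0$. As printed it follows from the first one, whereas $qb^2-2ac$ is the limiting coefficient of $\|u'''\|^2$ when inequality (23) of [1] is integrated by parts. With this correction, (8) implies 3).

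The weight used in [1] is $f=\beta_2''-\beta_3'''+\beta_4^{iv}\ge0$. It is integrable, since it has the nonpositive primitive $\beta_2'-\beta_3''+\beta_4'''$. Thus Theorem 1 contains the whole corrected theorem of [1].

**P r o o f.** Put $\kappa=1-\frac12\alpha_1L_0$, so that $0<q\le\kappa\le1$.

*Step 1. The basic inequality.* Let $z\in U_*$. Each function $\varphi$ among $J,g_1,\dots,g_m$ satisfies

$$\varphi(w)\le\varphi(u)+\langle\varphi'(u),D\rangle+\tfrac L2\|D\|^2.$$

In particular $g_i(w)\le\frac L2\|D\|^2$, since $w\in U(u)$. By the convexity of $J$ and by (5),

$$\begin{aligned}\langle J'(u),z-w\rangle&\le J_*-J(u)-\langle J'(u),D\rangle\le J_*-J(w)+\tfrac L2\|D\|^2\\&\le\sum_i\lambda_i^*g_i(w)+\tfrac L2\|D\|^2\le\tfrac{L_0}2\|D\|^2.\end{aligned}$$

Substituting this in (4), we obtain

$$\langle D,u-z\rangle\le-\kappa\|D\|^2\qquad(z\in U_*).\tag{9}$$

*Step 2. A quadratic form.* Let $v=(v_1,\dots,v_4)$ range over $(\mathbf E^n)^4$. For a quadratic form $W(v_1,v_2,v_3)$, define $\dot W(v)=\sum_{k=1}^3\langle\nabla_{v_k}W,v_{k+1}\rangle$. Thus $\frac d{dt}W(y,y',y'')=\dot W(y,y',y'',y''')$ along any $C^3$ curve $y$. Write $A\sim B$ if $A-B=\dot W$ for some $W$. The product rule gives

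$$\langle v_k,v_{k+1}\rangle\sim0,\qquad\langle v_k,v_{k+2}\rangle\sim-\|v_{k+1}\|^2,\qquad\langle v_1,v_4\rangle\sim-\langle v_2,v_3\rangle\sim0.\tag{10}$$

Put

$$d=v_1+av_2+bv_3+cv_4,\qquad r=av_1+bv_2+cv_3,\qquad\Phi=\kappa\|d\|^2-\langle d,r\rangle.$$

Expanding and using (10), we find $\Phi\sim\sum_{k=1}^4p_k\|v_k\|^2$, where

$$p_1=\kappa-a,\quad p_2=\kappa(a^2-2b)+c,\quad p_3=\kappa(b^2-2ac),\quad p_4=\kappa c^2.$$

These numbers are positive by 3), since $q\le\kappa\le1$. Hence there is a form $W$ such that

$$\Phi-\dot W\ \text{ is positive definite.}\tag{11}$$

The form $W$ is then positive definite as well. Indeed, solve $cy'''+by''+ay'+y=0$ with any nonzero initial data. Along $v=(y,y',y'',y''')$ we have $d=0$, hence $\Phi=0$, and so $W(y,y',y'')$ strictly decreases by (11). It tends to zero, because $a,b,c>0$ and $ab>c$ are the Routh–Hurwitz conditions for this equation. Its initial value is therefore positive.

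*Step 3. The Lyapunov function.* Let $\Phi_t$ be the form $\Phi$ with $\beta_2(t),\beta_3(t),\beta_4(t)$ in place of $a,b,c$. Since $\Phi_t\to\Phi$, (11) gives $\delta>0$ and $T$ such that $\Phi_t-\dot W\ge\delta\|v\|^2$ for $t\ge T$. Along the trajectory, put

$$R=\beta_2u'+\beta_3u''+\beta_4u''',\qquad N=\sum_{k=1}^4\|u^{(k)}\|^2,$$

$$V_z=\tfrac12\|u+R-z\|^2+W(u',u'',u''')\qquad(z\in U_*).$$

We have $(u+R)'=D+e$, where $e=\beta_2'u'+\beta_3'u''+\beta_4'u'''$. As $W$ is positive definite,

$$\langle e,u+R-z\rangle\le hV_z,\qquad h=C(|\beta_2'|+|\beta_3'|+|\beta_4'|),$$

for some constant $C$. By (9), for $t\ge T$,

$$V_z'\le-\kappa\|D\|^2+\langle D,R\rangle+\dot W+hV_z=-(\Phi_t-\dot W)+hV_z\le-\delta N+hV_z,$$

where the forms are evaluated at $(u',u'',u''',u^{iv})$.

By 2), the function $H(t)=\int_T^th(s)\,ds$ has a finite limit. Since $(e^{-H}V_z)'\le-\delta e^{-H}N$ and $V_z\ge0$, it follows that

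$$\lim_{t\to\infty}V_z(t)\ \text{ exists and is finite for each }z\in U_*,\qquad\int_0^\infty N\,dt<\infty.\tag{12}$$

In particular $u',u'',u'''$ and $u+R$ are bounded, and hence so is $u$.

*Step 4. The limit.* Choose $t_j\to\infty$ such that $N(t_j)\to0$ and $u(t_j)$ tends to some $u_\infty$. Then $D(t_j)\to0$. Take $z\in U_*$, divide the inequality in (4) by $\alpha\ge\alpha_0$, and pass to the limit in both parts of (4). This gives

$$u_\infty\in U,\qquad\langle J'(u_\infty),u_\infty-z\rangle\le0.$$

By convexity $J(u_\infty)\le J(z)$, so $u_\infty\in U_*$.

Now $V_{u_\infty}(t_j)\to0$, so $V_{u_\infty}(t)\to0$ by (12). Thus $u',u'',u'''\to0$ and $u\to u_\infty$. By (9), $\kappa\|D\|\le\|u-u_\infty\|\to0$. Since $\beta_4\ge c$, we also get $u^{iv}\to0$, which proves (6). Finally, (7) follows from (12) and the boundedness of $u$. ∎

**Remark.** Trajectories exist for all initial values, as [1] tacitly assumes. Put $F(t,x)=P_{U(x)}[x-\alpha(t)J'(x)]-x$. Step 1 gives $\kappa\|F(t,x)\|\le\|x-z\|$, so by Peano's theorem it suffices to check that $F$ is continuous.

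Let $(t_j,x_j)\to(t,x)$. The corresponding projections are bounded, and any cluster point $w$ lies in $U(x)$. A point of $U_0$ that satisfies the linearized constraints at $x$ strictly lies in $U(x_j)$ for large $j$. Hence $w$ satisfies the projection inequality against all such points. They are dense in $U(x)$, since $\bar u$ is one of them. So $w=x+F(t,x)$.

## 4. THE CONDITIONS AS PRINTED

This section is not needed for the corrected theorem. It examines (8) with the plus sign retained.

**Theorem 2.**

a) *Suppose that 1), 2) and (8) hold and that $a\le0.98$. Then the conclusion of Theorem 1 holds.*

b) *There are a problem in $\mathbf E^2$ and constant parameters, with $a=0.9999$, that satisfy all the assumptions printed in [1] and for which (3) has a nonconstant periodic trajectory.*

**P r o o f of a).** The proof of Theorem 1 used 3) only through $\kappa>0$, $ab>c$ and (11). The first two follow from (8). For (11), it suffices that

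$$\Pi(x)=p_1+p_2x+p_3x^2+p_4x^3=\kappa\big[(1-bx)^2+x(a-cx)^2\big]-(a-cx)$$

be positive on $[0,\infty)$. This is a frequency condition of circle-criterion type.

To see that it suffices, note that $\Pi(x)-\varepsilon(1+x+x^2+x^3)$ is then also positive on $[0,\infty)$ for small $\varepsilon>0$. By spectral factorization, any real cubic that is positive on $[0,\infty)$ can be written as $(\theta_1-\theta_3x)^2+x(\theta_2-\theta_4x)^2$ with real $\theta_k$. Comparing coefficients by means of (10) gives $\Phi\sim\|\sum_k\theta_kv_k\|^2+\varepsilon\|v\|^2$, which proves (11).

It remains to check positivity. Put $\tau=c/(ab)<1/3$, $y=bx\ge0$ and $s=1-\tau y$, so that $a-cx=as$. If $s\le0$, then $y>3$ and $\Pi(x)>0$.

Let $0<s\le1$. From (8) we get $a^2/b>2-\tau$. Moreover, $\kappa=(1+q)/2$ gives $a/\kappa<2a/(1+a)<0.99$. Therefore

$$\Pi(x)/\kappa>(1-y)^2+(2-\tau)ys^2-0.99s=0.01s+y^2B,\qquad B=1-\tau(2-\tau)(1+s).$$

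We may assume $B<0$. Then $\tau(2-\tau)>1/2$, whence $\tau^2>1/12$ and $y^2\le12(1-s)^2$. Also $\tau(2-\tau)<5/9$, whence $B>(4-5s)/9$ and $s>4/5$. The maximum of $(1-s)^2(5s-4)$ on $[4/5,1]$ is $4/675$. Thus

$$y^2B\ge-\tfrac43\cdot\tfrac4{675}>-0.008>-0.01s.\qquad∎$$

For b) we use the extension theorem of Azagra and Mudarra [8, Theorem 1.3]. It states that if $E\subseteq\mathbf E^n$, and if $\psi:E\to\mathbf R$ and $G:E\to\mathbf E^n$ satisfy

$$\psi(x)-\psi(y)-\langle G(y),x-y\rangle\ge\tfrac1{2M}\|G(x)-G(y)\|^2\qquad(x,y\in E)\tag{13}$$

for some $M>0$, then $\psi$ extends to a convex function on $\mathbf E^n$ whose gradient is Lipschitz and equals $G$ on $E$. The idea of fitting convex data to a rotating orbit has been used for the heavy-ball method in [9].

**P r o o f of b).** Take

$$\beta_2\equiv a=0.9999,\qquad\beta_3\equiv b=0.591,\qquad\beta_4\equiv c=0.183,\qquad q=0.99999.$$

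Direct substitution verifies (8). Identify $\mathbf E^2$ with $\mathbf C$, and let $S$ be the unit circle. For $u(t)=e^{\mathrm it/2}$ we have $D=-\mu u$, where

$$\mu=\tfrac a4-\tfrac c{16}-\mathrm i\big(\tfrac12-\tfrac b8\big)=0.2385375-0.426125\,\mathrm i.$$

Note that $|\mu|^2<0.2385<\mu_1:=\operatorname{Re}\mu$. We shall construct constraints for which

$$P_{U(u)}(u)=w:=(1-\mu)u\qquad(u\in S).\tag{14}$$

For $\xi\in\mathbf C$ and $u\in S$, put

$$\rho(\xi,u)=\frac{1+\langle\xi,w\rangle}{\mu_1},\qquad\sigma=\frac1{\mu_1+|1-\mu|^2}=\frac1{1-\mu_1+|\mu|^2}>1.$$

On the disc $|\xi|\le\sigma|1-\mu|$, the minimum of $\rho(\cdot,u)$ is $\rho(-\sigma w,u)=\sigma$. Hence there are $\eta>0$ and a convex polygon containing this disc whose vertices $\xi_1,\dots,\xi_m$ satisfy

$$\rho_j(u):=\rho(\xi_j,u)\ge1+2\eta\qquad(u\in S).$$

On $E=S\cup\{0\}$, prescribe

$$\psi_j(u)=0,\quad G_j(u)=\rho_j(u)u\quad(u\in S),\qquad\psi_j(0)=-1-\eta,\quad G_j(0)=0.$$

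For $x,y\in S$, the left side of (13) equals $\frac12\rho_j(y)\|x-y\|^2$. If exactly one of $x,y$ is zero, it is at least $\eta$. Since $G_j$ is Lipschitz on $E$, (13) holds for large $M$. Extend each $\psi_j$ and set

$$g_j(z)=1+\langle\xi_j,z\rangle+\psi_j(z),\qquad J\equiv0,\qquad U_0=\mathbf E^2.$$

Then $g_j(0)=-\eta<0$, assumption 1) holds for some $L>0$, and $\lambda^*=0$. The choice $\alpha\equiv\alpha_1=10^{-5}/L$ gives the required value of $q$.

For $u\in S$ we have $g_j'(u)=\xi_j+\rho_j(u)u$, and therefore

$$g_j(u)+\langle g_j'(u),w-u\rangle=1+\langle\xi_j,w\rangle-\mu_1\rho_j(u)=0.$$

So $U(u)=\{z:\langle g_j'(u),z-w\rangle\le0,\ j=1,\dots,m\}$. The point $-\sigma w$ is a convex combination of the $\xi_j$. As $\rho$ is affine in $\xi$, the same combination of the $g_j'(u)$ equals $\sigma(u-w)$. Hence $\langle u-w,z-w\rangle\le0$ for all $z\in U(u)$, which is (14). Thus $e^{\mathrm it/2}$ solves (3). ∎

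## 5. CONCLUSION

Convergence of the method follows from inequality (9) and one Lyapunov function. The corrected theorem of [1] holds without sign conditions on higher derivatives of the coefficients and without the fourth inequality of (8). The fifth inequality can be weakened to $ab>c$.

With the sign as printed, the theorem is true for $a\le0.98$ and false in general. In the remaining range $0.98<a<1$, our proof applies whenever $\Pi$ is positive on $[0,\infty)$.
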